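# The Integrality Gap of Line Replaceable Unit Design under General Disassembly Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Line Replaceable Unit (LRU) is a group of parts that is exchanged as a whole when one of its parts fails. Driessen, de Kruijff, Arts and van Houtum showed that the set partitioning relaxation of LRU design has an integer optimum. They assume that a disassembly requirement can only relate two connections that share a part. We determine how much of their result survives without this assumption. For systems with $n$ parts, arbitrary acyclic precedence graphs and superadditive failure rates, the worst-case integrality gap is $2^{\Theta(\sqrt{\log n})}$. It thus grows faster than every power of $\log n$ and more slowly than every positive power of $n$. The lower bound holds even when failure rates are additive and each connection has at most one prerequisite, which lies opposite to it in a cycle of length four. We also show that the worst-case gap is linear in the span, a parameter that measures how far a system is from satisfying the assumption.

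## 1. Introduction

A firm that maintains expensive equipment must decide which parts are exchanged together after a failure. Large units may be quick to detach, but they contain much value and fail often. Small units are cheap, but reaching them may require extensive disassembly.

Driessen et al. (2023) model this trade-off with a graph of connections between parts, and with a precedence graph that records which connections must be broken before others. Their central result is that the linear relaxation of the set partitioning formulation has an integer optimum, although its polyhedron has fractional vertices. They suggest that their approach may extend to other partitioning problems.

Their result uses an *adjacency assumption*: each precedence arc joins two connections with a common part. This excludes, for instance, a hose that blocks access to a bolt between two other parts. It is therefore natural to ask whether the relaxation remains exact, or nearly exact, for general disassembly sequences.

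Earlier models of LRU design (Thomas, 1986; Parada Puig and Basten, 2015) choose units from a given tree of assemblies, so the question does not arise there. We know of no earlier bound on the integrality gap without the adjacency assumption.

A second related stream studies *label cuts* or *hedge cuts*, in which a group of edges is paid for once if any of its edges is cut. General disassembly sequences give costs of this type. Such cut functions need not be submodular (Ghaffari et al., 2017; Chandrasekaran et al., 2025). Large integrality gaps are known for relaxations that look for a single cut (Jegelka and Bilmes, 2014; Zhang and Tang, 2020). These gaps do not transfer to the set partitioning relaxation, which has a variable for every set and prices each cut exactly. Here a gap can only arise from conflicts between overlapping sets.

We make three contributions.

(i) We construct systems with at most $n$ parts and additive failure rates whose gap is $\Omega(2^{\sqrt{2\log n}}/\log n)$. Logarithms are to base 2 throughout.

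(ii) We prove that the gap is $O(2^{10\sqrt{\log n}})$ for all acyclic precedence graphs and all superadditive failure rates. The construction is thus optimal up to the constant in the exponent.

(iii) We show that the worst-case gap for systems of span at most $s$ lies between $s/24$ and $s$, and that it exceeds 1 already for $s=2$. The adjacency assumption implies span 1.

Section 2 presents the model. Section 3 states the main theorem and proves (i) and (iii). Section 4 proves (ii), and Section 5 concludes. Two sampling lemmas are proved in the appendix.

## 2. Model

We start with a small system on which integrality fails, and then give the general definitions.

### 2.1 An illustrative example

Six parts $0,\dots,5$, numbered modulo 6, are connected in a ring. They cost nothing and never fail. For $i\in\{0,2,4\}$, a part $v_i$ with purchase cost 1 and failure rate 1 is attached to part $i$ by a connection that costs 2 to break. Failure rates are additive.

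For $i\in\{0,1,2\}$, breaking $\{i,i+1\}$ costs 1. Breaking the opposite connection $\{i+3,i+4\}$ is free, but $\{i,i+1\}$ must be broken first. So a unit pays 1 for each opposite pair in which it cuts at least one connection.

Replacing $\{v_i\}$ costs 3. Replacing $Q_i=\{v_i,i-1,i,i+1\}$ costs 2, because its boundary is one opposite pair.

No other unit containing $v_i$ costs less than 3. Such a unit is not the whole system, so it pays exactly 1 for purchase and exactly 1 for connections. It therefore contains $i$ and no other even ring part, and its boundary is one opposite pair. These conditions force it to be $Q_i$.

The sets $Q_0,Q_2,Q_4$ intersect pairwise, so every partition costs at least $2+3+3=8$ per time unit. Now give weight $1/2$ to each of $Q_i$, $\{v_i\}$ and $\{i\}$, for $i\in\{0,2,4\}$. Every part is covered with total weight 1, and the cost is $7.5$.

### 2.2 A generic model

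A *system* has a connected graph $G=(V,E)$ of parts and connections, and an acyclic precedence graph $D=(E,A)$. An arc $(e,e')$ means that $e'$ must be broken before $e$. We place no adjacency condition on the arcs. Let $H(e)$ be the set of connections reachable from $e$ in $D$, including $e$.

Parts have purchase costs $\ell(v)>0$ and connections have breaking costs $w(e)>0$. Both extend to sets by summation. For $Q\subseteq V$, let $B(Q)$ be the set of connections with exactly one end in $Q$, and put
$$\Gamma(Q)=\bigcup_{e\in B(Q)}H(e),\qquad g(Q)=w(\Gamma(Q))+\ell(Q).$$
Thus $g(Q)$ is the cost of one replacement of $Q$.

The failure rate $\lambda(Q)$ is positive for $Q\neq\emptyset$, and $\lambda(\emptyset)=0$. It is *superadditive*: $\lambda(X)+\lambda(Y)\le\lambda(X\cup Y)$ for disjoint $X,Y$. A *design* is a partition $S$ of $V$ into LRUs, and its cost is
$$\pi(S)=\sum_{Q\in S}\lambda(Q)g(Q).$$

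For $e\in E$, let $T(e)=\{e':e\in H(e')\}$. Then $e\in\Gamma(Q)$ if and only if $T(e)$ meets $B(Q)$. The *span* of the system is the maximum, over $e$, of the number of connected components formed by the edges of $T(e)$. The term comes from the literature on label cuts (Coudert et al., 2007). Under the adjacency assumption every $T(e)$ is connected. The example above has span 2.

Given a family $\mathcal F$ of subsets of $V$, call two parts equivalent if they lie in the same members of $\mathcal F$. The equivalence classes are the *cells* of $\mathcal F$.

**Lemma 1.** *If a cell $Z$ of $\mathcal F$ lies in some member of $\mathcal F$, then $g(Z)\le\sum_{Q\in\mathcal F}g(Q)$.*

*Proof.* The ends of a connection in $B(Z)$ are inequivalent, so the connection lies in $B(Q)$ for some $Q\in\mathcal F$. Hence $\Gamma(Z)\subseteq\bigcup_{Q\in\mathcal F}\Gamma(Q)$. Moreover, $\ell(Z)\le\ell(Q)$ for any member $Q$ that contains $Z$. ∎

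**Remark 1.** Our examples have additive failure rates, and we set some costs and rates to zero for readability. These zeros can be replaced by $\varepsilon>0$. The cost of each design and of each fixed fractional solution is continuous in $\varepsilon$. Our lower bounds on the supremum of the gap therefore hold for positive data.

## 3. Set partitioning formulation

The relaxed master problem has a variable for each nonempty $Q\subseteq V$:
$$\text{(LPM)}\qquad \min\sum_Q\lambda(Q)g(Q)x_Q\quad\text{s.t.}\quad\sum_{Q\ni v}x_Q=1\ \ (v\in V),\qquad x\ge0 .$$
Write $\mathrm{LP}$ for its optimal value and $\mathrm{OPT}$ for the minimum cost of a design. Let $\gamma(n)$ be the supremum of $\mathrm{OPT}/\mathrm{LP}$ over all systems with at most $n$ parts.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n\ge2$,*
$$\frac{2^{\sqrt{2\log n}}}{96\log n}\ \le\ \gamma(n)\ \le\ C\,2^{10\sqrt{\log n}} .$$
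*The lower bound remains valid for systems in which $\lambda$ is additive, $|H(e)|\le2$ for all $e$, and every arc joins opposite edges of a 4-cycle of $G$.*

### 3.1 Systems with a large gap

In Section 2.1, the relaxation covers half of each failing part by a cheap set, although the cheap sets conflict pairwise. We now cover the remaining weight in the same way, using smaller sets, and repeat.

Fix an integer $m\ge1$, positive integers $N_1,\dots,N_m$ and positive costs $w_1,\dots,w_m$. Put
$$\sigma=\sum_{j=1}^m\frac1{N_jw_j}.$$
Take a rooted tree of depth $m$ in which every node at depth $j-1$ has $N_j$ children. The system is defined as follows.

- **Parts.** There is a *hub* $z_a$ for each node $a$, and a *link* $y_{ab}=y_{ba}$ for each pair of siblings $a,b$.
- **Connections.** For $a$ at depth $j\ge1$, a *mount* $e_a$ of cost $w_j$ joins $z_a$ to the hub of its parent. Each link $y_{ab}$ is joined to $z_a$ and to $z_b$ at cost 0.
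- **Precedence.** For each ordered pair of siblings $(a,b)$, the mount $e_a$ must be broken before $\{y_{ab},z_b\}$.
- **Rates and prices.** The leaf hubs have equal failure rates that sum to 1, and no other part fails. The root hub has purchase cost $1/(2\sigma)$, and all other parts are free.

If $p$ is the parent of $a$ and $b$, then $e_a$ and $\{y_{ab},z_b\}$ are opposite edges of the cycle $z_p,z_a,y_{ab},z_b$. Also $|H(e)|\le2$ for every $e$. For $a$ at depth $j$, the set $T(e_a)$ consists of $N_j$ disjoint edges, so the span is $\max_jN_j$.

**Lemma 3.** *This system satisfies*
$$\mathrm{LP}\le\sum_{j=1}^m2^{-j}w_j+2^{-m}N_mw_m\qquad\text{and}\qquad\mathrm{OPT}\ge\frac1{4\sigma}.$$

*Proof.* For a node $a$ at depth $j\ge1$, let $Q_a$ consist of the hubs of $a$ and its descendants, together with all links adjacent to these hubs. Its boundary consists of $e_a$ and the connections $\{y_{ab},z_b\}$, whose only prerequisite is $e_a$. Hence $g(Q_a)=w_j$.

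Give weight $2^{-j}$ to $Q_a$ and weight $2^{-j}$ to $\{z_a\}$, adding the weights if the two sets coincide. Give weight 1 to the singleton of the root hub. A hub at depth $j$ is then covered with weight $\sum_{i\le j}2^{-i}+2^{-j}=1$. A link between siblings at depth $j$ is covered with weight $\sum_{i<j}2^{-i}+2\cdot2^{-j}=1$. So the weights are feasible for LPM.

At each depth, the sets $Q_a$ have total failure rate 1. Among the singleton hubs, only those of leaves fail, and each has replacement cost $N_mw_m$. This proves the first bound.

Now fix a design $S$, and let $P_a$ be the LRU that contains $z_a$. Fix $0<t\le1/(2\sigma)$. Call a non-root node $a$ a *top* if $g(P_a)<t$ and $e_a\in B(P_a)$.

Suppose that a leaf hub lies in an LRU $P$ with $g(P)<t$. Then $P$ does not contain the root hub. Following the mounts upward until we first leave $P$, we find a top that is the leaf itself or one of its ancestors.

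We next bound the number of tops. If siblings $a$ and $b$ are both tops, then
$$e_b\in\Gamma(P_a)\quad\text{or}\quad e_a\in\Gamma(P_b). \tag{1}$$
This is clear if $P_a=P_b$. Otherwise one of the two LRUs, say $P_a$, does not contain $y_{ab}$. Then $\{y_{ab},z_a\}\in B(P_a)$, and this connection requires $e_b$.

Suppose that $\nu\ge1$ of the $N_j$ children of some node are tops. By (1) and averaging, the LRU of one of them pays for its own mount and at least $(\nu-1)/2$ sibling mounts. Hence $\nu<2t/w_j$. So at most a fraction $2t/(N_jw_j)$ of the nodes at depth $j$ are tops.

Nodes at the same depth have equally many leaves below them. Therefore at most a fraction $2\sigma t$ of the leaf hubs lie in LRUs with replacement cost below $t$. Since $\pi(S)$ is the average of $g(P_a)$ over the leaves $a$,
$$\pi(S)\ge\int_0^{1/(2\sigma)}(1-2\sigma t)\,dt=\frac1{4\sigma}.\qquad∎$$

*Proof of the lower bound in Theorem 2.* For $n<12$ the bound is below 1. Otherwise let $m\ge2$ be the largest integer with $6\cdot2^{m(m-1)/2}\le n$, and choose $N_j=2^{m-j}$ and $w_j=2^j$. Then $\sigma=m2^{-m}$, and Lemma 3 gives
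$$\frac{\mathrm{OPT}}{\mathrm{LP}}\ge\frac{2^m}{4m(m+1)} .$$

Let $n_j$ be the number of nodes at depth $j$. We have $n_{m-1}=n_m=2^{m(m-1)/2}$, and $n_j\le n_{j+1}/2$ for $j\le m-2$. So there are at most $3n_m$ hubs. There are $n_j(N_j-1)/2\le n_{j+1}$ links at depth $j<m$ and none at depth $m$. The system thus has at most $6n_m\le n$ parts.

Maximality of $m$ gives $2\log n<m(m+1)+6\le(m+2)^2$, so $2^m\ge2^{\sqrt{2\log n}}/4$. Finally, $m(m+1)\le3m(m-1)\le6\log n$. The bound follows. ∎

### 3.2 Systems with bounded span

The same construction determines the dependence on the span up to a constant factor. For the upper bound we charge each component of $T(e)$ separately, a standard device for label cuts. The case $s=1$ recovers the existence of an integer optimum, due to Driessen et al. (2023).

We use the following form of the theorem of Gomory and Hu (1961); see Goemans and Ramakrishnan (1995). For every symmetric submodular function $f$ on $2^V$ there is a tree $\mathcal T$ on $V$ such that, for each tree edge $uv$, the two components of $\mathcal T-uv$ minimize $f$ among the sets that separate $u$ from $v$.

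**Theorem 4.** *For each integer $s\ge1$, the supremum of $\mathrm{OPT}/\mathrm{LP}$ over systems of span at most $s$ lies between $s/24$ and $s$. It equals 1 if and only if $s=1$.*

*Proof.* Apply Lemma 3 with $N_j=s$ and $w_j=2^{j/2}$. Then $\sigma\le(1+\sqrt2)/s$ and $\mathrm{LP}\le1+\sqrt2+s2^{-m/2}$. Since $4(1+\sqrt2)^2<24$, the gap exceeds $s/24$ for large $m$. The example of Section 2.1 gives a gap of at least $16/15$ with span 2.

For the upper bound, let $f(Q)=\sum_ew(e)k_e(Q)$, where $k_e(Q)$ counts the components of $T(e)$ that have a vertex in $Q$ and a vertex outside $Q$. This is a hypergraph cut function, so it is symmetric and submodular. Also $g\le f+\ell\le sg$. Let $\mathcal T$ be a Gomory–Hu tree for $f$.

If $Q$ is not connected in $\mathcal T$, there is a vertex $z\notin Q$ such that $Q$ meets at least two components of $\mathcal T-z$. For each component $X$, the set $X\cup Q$ separates $z$ from its neighbour in $X$. Hence $f(X\cup Q)\ge f(X)$, and submodularity gives $f(X\cap Q)\le f(Q)$.

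By repeating this step, we can partition any $Q$ into subtrees $Q'$ of $\mathcal T$ with $(f+\ell)(Q')\le(f+\ell)(Q)$. Do this for every set of an optimal solution to LPM. By superadditivity, we obtain a feasible solution $x'$ that uses only subtrees and costs at most $s\cdot\mathrm{LP}$.

Root $\mathcal T$ and visit its vertices in order of depth. If the current vertex $v$ is uncovered, choose a subtree whose highest vertex is $v$, with probability proportional to $x'$. The chosen subtrees are disjoint. By induction, the probability that $v$ is uncovered when visited equals the total weight of the subtrees whose highest vertex is $v$. Each subtree $Q$ is therefore chosen with probability $x'_Q$. The resulting design has expected cost at most $s\cdot\mathrm{LP}$. ∎

## 4. Rounding a fractional solution

We now prove the upper bound in Theorem 2. Let $n=|V|\ge2$. Fix an optimal extreme point $x$ of LPM. Its support $\mathcal B$ has at most $n$ sets.

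Each LRU of our design will be a cell of a cheap subfamily of $\mathcal B$, so that Lemma 1 bounds its cost. Different LRUs use different subfamilies, and the difficulty is to make their cells fit together. We achieve this by letting parts claim nearby parts, on the basis of distance estimates that use increasingly expensive sets.

### 4.1 Distances and ranks

Define
$$d(u,v)=\sum_{Q:\,u\in Q,\ v\notin Q}x_Q=1-\sum_{Q\supseteq\{u,v\}}x_Q .$$
The first expression gives the triangle inequality and the second gives symmetry.

We use the hierarchy of Thorup and Zwick (2005). Given sets $V=V_0\supseteq V_1\supseteq\dots\supseteq V_k=\emptyset$, the *rank* $\operatorname{rk}(c)$ is the largest $r$ with $c\in V_r$. Let $\Delta_r(u)=d(u,V_{r+1})$, which is infinite if $V_{r+1}=\emptyset$. This quantity is nondecreasing in $r$, and $\Delta_r(v)\ge\Delta_r(u)-d(u,v)$. Put
$$\mathcal N(u)=\{c:d(u,c)<\Delta_{\operatorname{rk}(c)}(u)\},\qquad W(c)=\{u:d(u,c)<\Delta_{\operatorname{rk}(c)}(u)/3\}.$$
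We take
$$k=\left\lceil\tfrac12\sqrt{\log n}\right\rceil,\qquad M=k\left\lceil3n^{1/k}\ln n\right\rceil .$$

**Lemma 5.** *The sets $V_r$ can be chosen so that:*

*(a) $|\mathcal N(u)|\le M$ for every $u$;*

*(b) if $W(c)\cap W(c')\ne\emptyset$ and $\operatorname{rk}(c)\le\operatorname{rk}(c')$, then $c'\in\mathcal N(c)$;*

*(c) $\sum_{c\in V}\lambda(Q\cap W(c))\le kM\lambda(Q)$ for every $Q\subseteq V$.*

The proof is in Appendix A. Fix such a choice, and let $\bar r\le k-1$ be the largest rank that occurs.

### 4.2 Estimating distances with cheap sets

A set $Q\in\mathcal B$ has *class* $j\in\mathbb Z$ if $2^{j-1}<g(Q)\le2^j$. Let $\mathcal B_{cj}$ be the family of sets of class $j$ that contain $c$, and let $\mu_{cj}$ be their total weight under $x$. Then $\sum_j\mu_{cj}=1$. Empty families $\mathcal B_{cj}$ are omitted from all sums.

Let $b_{cj}(u)$ be the fraction of the weight $\mu_{cj}$ carried by sets that do not contain $u$. Thus
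$$d(c,u)=\sum_j\mu_{cj}b_{cj}(u).$$
We estimate $b_{cj}$ by tests at geometrically decreasing scales, in the spirit of the distance tests of Kushilevitz et al. (2000). Put
$$\tau=\lceil\log n\rceil+1,\qquad L=\lceil12\ln(4n\tau)\rceil .$$
For each pair $(c,j)$, define tests $t=1,2,\dots$ as follows.

- For $t<\tau$, test $t$ uses a list of $2^tL$ sets from $\mathcal B_{cj}$, with repetitions allowed. A part passes if it is missing from at most $L/2$ entries.
- For $t\ge\tau$, test $t$ uses all of $\mathcal B_{cj}$. A part $u$ passes if $b_{cj}(u)\le2^{-t}$.

Let $\mathcal R_{cj}$ be the list of test 1. Put $\beta_{cj}(u)=2^{-t}$ if $u$ passes exactly $t$ tests before its first failure, and $\beta_{cj}(u)=0$ if it never fails.

**Lemma 6.** *The lists can be chosen so that, for all $c,j,u$,*
$$b_{cj}(u)\le\beta_{cj}(u)\le8b_{cj}(u), \tag{2}$$
$$\mu_{cj}\sum_{Q\in\mathcal R_{cj}}\lambda(Q\cap W(c))\le4L\sum_{Q\in\mathcal B_{cj}}x_Q\lambda(Q\cap W(c)). \tag{3}$$

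The proof is in Appendix A. Fix such lists.

A *stage* is an integer $i$ with $i_0\le i\le i_1$, where $i_0$ is the smallest class in $\mathcal B$ and $i_1$ is the largest class plus $\tau$. Test $t$ of the pair $(c,j)$ is *available* from stage $j+\min\{t,\tau\}$ onward. Let $\mathcal F_c^i$ be the family of sets used by the tests of $c$ that are available at stage $i$. The resolution of the available tests of class $j$ is
$$\eta_j^i=\begin{cases}1&\text{if } i\le j,\\ 2^{j-i}&\text{if } j<i<j+\tau,\\ 0&\text{if } i\ge j+\tau.\end{cases}$$
Define
$$h_c^i(u)=\sum_j\mu_{cj}\max\{\beta_{cj}(u),\eta_j^i\},\qquad \psi^i(u)=\sum_j\mu_{uj}\eta_j^i .$$
We view $h_c^i(u)$ as the estimate of $d(c,u)$ at stage $i$. The quantity $\psi^i(u)$ bounds how much this estimate can still decrease.

**Lemma 7.** *For all parts $c,u$ and stages $i$, the following hold.*

*(a) $h_c^i(u)$ is nonincreasing in $i$. Moreover, $h_c^{i_0}(u)=1$ and $h_u^{i_1}(u)=0$.*

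*(b) $d(c,u)\le h_c^i(u)\le9d(c,u)+\psi^i(u)$, and $\psi^i(u)\le2h_c^i(u)$.*

*(c) $h_c^i(u)-h_c^{i'}(u)\le\psi^i(u)$ for $i'\ge i$.*

*(d) For $i'\le i$, the function $h_c^{i'}$ is constant on each cell of $\mathcal F_c^i$. If $h_c^i(u)<1$, then $u$ lies in a member of $\mathcal F_c^i$. Also, $\sum_{Q\in\mathcal F_c^i}g(Q)\le2\tau L2^i$.*

*(e) If $i>i_0$, then*
$$h_c^{i-1}(u)-h_c^i(u)\le\sum_{j=i-\tau}^{i-1}2^{j-i+1}\mu_{cj}\sum_{Q\in\mathcal R_{cj}}\mathbf 1[u\in Q].$$

*Proof.* (a) This follows from the definition of $\eta$ and from $\beta_{uj}(u)=0$.

(b) The value $\psi^i(u)$ is a sum of the weights $x_Q$ over $Q\ni u$, each multiplied by a factor in $[0,1]$ that does not depend on $u$. Hence $|\psi^i(u)-\psi^i(c)|\le d(c,u)$. By (2),
$$\max\{d(c,u),\psi^i(c)\}\le h_c^i(u)\le8d(c,u)+\psi^i(c).$$
These two facts give all three inequalities.

(c) After stage $i$, the term of class $j$ decreases by at most
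$$\mu_{cj}\max\{0,\eta_j^i-b_{cj}(u)\}\le\mu_{cj}(1-b_{cj}(u))\,\eta_j^i\le\mu_{uj}\eta_j^i .$$
The last step holds because $\mu_{cj}(1-b_{cj}(u))$ is the weight of the class-$j$ sets that contain both $c$ and $u$.

(d) The value $\max\{\beta_{cj}(u),\eta_j^i\}$ is determined by the outcomes of the available tests, and the families $\mathcal F_c^i$ grow with $i$. This gives the first statement. The value is below 1 only if test 1 is available and $u$ passes it. In that case $u$ lies in a member of $\mathcal R_{cj}$, which gives the second statement.

Each of the $\tau-1$ classes with $i-\tau<j<i$ contributes at most $2^{i-j+1}L$ sets of cost at most $2^j$. The classes $j\le i-\tau$ together contribute at most $n$ sets, of total cost at most $n2^{i-\tau}\le2^i$. This gives the cost bound.

(e) The term of class $j$ changes between stages $i-1$ and $i$ only if $i-\tau\le j<i$ and $u$ passes test 1. The change is at most $\mu_{cj}\eta_j^{i-1}=\mu_{cj}2^{j-i+1}$. ∎

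### 4.3 Constructing the design

Let $U_0,\dots,U_{\bar r}$ be independent and uniform on $[1,2]$. These are the only random choices from here on. Put $\kappa=1/200$.

For each part $u$ and stage $i$, we define *radii* $\theta_r^i(u)$ by downward recursion on $r$, starting from $\theta_{\bar r}^i(u)=1$:
$$\begin{aligned}
m_{r,c}^i(u)&=U_r\,h_c^i(u)-\theta_r^i(u)\qquad(c\in V_r),\\
q_r^i(u)&=\min\{m_{r,c}^{i'}(u):c\in V_r,\ i_0\le i'\le i\},\\
\theta_{r-1}^i(u)&=\kappa\max\bigl\{0,\min\{\theta_r^i(u),q_r^i(u)\}\bigr\}\qquad(r\ge1).
\end{aligned}\tag{4}$$
We say that $c$ *claims* $u$ at stage $i$ if the *margin* $m_{r,c}^i(u)$ is negative for some $r$ with $c\in V_r$.

A part that narrowly escapes a claim thus receives a small radius at all lower ranks. Shrinking the scale near a boundary in this way is the idea of a Whitney decomposition (Whitney, 1934).

By induction, the radii lie in $[0,1]$, are nonincreasing in $i$, and are nondecreasing in $r$. The radii of rank $r$ depend only on $U_{r+1},\dots,U_{\bar r}$. Monotonicity in $i$ also gives
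$$m_{r,c}^{i'}(u)\ge m_{r,c}^i(u)-2\bigl(h_c^i(u)-h_c^{i'}(u)\bigr)\qquad(i'\ge i). \tag{5}$$

**Lemma 8.** *(a) If $c\in V_r$ and $h_c^i(u)<2\theta_r^i(u)$, then $h_c^i(u)<\Delta_r(u)/5$. In particular, $\operatorname{rk}(c)=r$ and $u\in W(c)$.*

*(b) All parts that claim $u$, at any stage, have the same rank.*

*Proof.* (a) The case $r=\bar r$ is immediate. Otherwise let $c^*\in V_{r+1}$ be nearest to $u$, and write $h=h_c^i(u)$. Since $\theta_r^i(u)>0$, recursion (4) and Lemma 7(b) give
$$h<2\theta_r^i(u)\le2\kappa\,q_{r+1}^i(u)\le4\kappa\,h_{c^*}^i(u)\le4\kappa\bigl(9\Delta_r(u)+2h\bigr).$$
Thus $h<\frac{36}{192}\Delta_r(u)\le\Delta_r(u)/5$. Since $d(c,u)\le h$, it follows that $c\notin V_{r+1}$ and $u\in W(c)$.

(b) By (a), a margin $m_{r,c}^i(u)$ can be negative only for $r=\operatorname{rk}(c)$. Suppose that $c$ has rank $r$ and claims $u$ at stage $i$, and let $r<r'\le\bar r$. Then
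$$0\le h_c^i(u)<\theta_r^i(u)\le\theta_{r'-1}^i(u)\le\kappa\,q_{r'}^i(u).$$
So $q_{r'}^i(u)>0$, and all margins of rank $r'$ at $u$ are positive up to stage $i$. Lemma 7(b) gives $\psi^i(u)\le2\kappa\,q_{r'}^i(u)$. By (5) and Lemma 7(c), the margins of rank $r'$ at later stages are at least
$$q_{r'}^i(u)-2\psi^i(u)\ge(1-4\kappa)\,q_{r'}^i(u)>0 .$$
Hence no part of higher rank ever claims $u$. ∎

The next lemma shows that claims are decided by few sets. Define the deterministic family
$$\mathcal G_c^i=\bigcup_{c'\in\mathcal N(c)}\mathcal F_{c'}^i .$$

**Lemma 9.** *Suppose that $c$ claims $u$ at stage $i$, and let $Z$ be the cell of $\mathcal G_c^i$ that contains $u$. Then $Z\subseteq W(c)$ and $g(Z)\le2M\tau L2^i$. At each stage $i'\le i$, all parts of $Z$ have the same set of claimants.*

*Proof.* Let $r=\operatorname{rk}(c)$. Lemma 8(a) gives $u\in W(c)$, so $c\in\mathcal N(c)$ by Lemma 5(b). Since $h_c^i(u)<1$, the bound on $g(Z)$ follows from Lemmas 1, 5(a) and 7(d).

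Let $y\in Z$. Then $d(c,y)\le h_c^i(y)=h_c^i(u)<\Delta_r(u)/5$, and the same bound holds for $d(c,u)$. Hence $\Delta_r(y)\ge3\Delta_r(u)/5$, and so $y\in W(c)$.

Now let $r\le r'\le\bar r$ and $c'\in V_{r'}\setminus\mathcal N(c)$. For every $y\in Z$ and every stage $i'$ we have $h_{c'}^{i'}(y)\ge2\theta_{r'}^{i'}(y)$. Otherwise Lemma 8(a) would give $y\in W(c)\cap W(c')$, contrary to Lemma 5(b). Therefore
$$m_{r',c'}^{i'}(y)\ge\theta_{r'}^{i'}(y)\ge0 . \tag{6}$$
The radii are nonincreasing in the stage, so (6) shows that deleting such parts $c'$ from the minimum in (4) does not change the radii at $y$.

For the remaining parts $c'\in\mathcal N(c)$, the functions $h_{c'}^{i'}$ with $i'\le i$ are constant on $Z$. By downward induction on $r'$, the radii $\theta_{r'}^{i'}$ are constant on $Z$ for all $r'\ge r$ and $i'\le i$.

Together with (6), this shows that all parts of $Z$ have the same claimants of rank $r$ at each stage $i'\le i$. In particular, $c$ claims every part of $Z$ at stage $i$. By Lemma 8(b), no part of $Z$ has a claimant of another rank. ∎

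We next show that small margins are unlikely. Each rank loses only a constant factor in this estimate. Put $K=1200^{k-1}$.

**Lemma 10.** *Fix a part $u$, a rank $r$ and a stage $i$. Let $\phi$ be either $q_r^i(u)$, or $m_{r,c}^i(u)$ for a fixed $c\in V_r$. Then for all $t\ge0$,*
$$\Pr\bigl[\theta_r^i(u)>0,\ |\phi|\le t\bigr]\le5Kt .$$

*Proof.* It suffices to treat $t>0$. We omit the argument $u$ and put $K_r=1200^{\bar r-r}\le K$. We prove by downward induction on $r$ that, for all $t>0$,
$$\Pr[0<\theta_r^i\le t]\le K_rt, \tag{7}$$
$$\Pr[\theta_r^i>0,\ |\phi|\le t]\le5K_rt. \tag{8}$$
For $r=\bar r$, inequality (7) holds because $\theta_{\bar r}^i=1$.

Assume (7) for $r$. Let $p=\min_{c'\in V_r}h_{c'}^i$ if $\phi=q_r^i$, and let $p=h_c^i$ if $\phi=m_{r,c}^i$. The number $p$ is deterministic, and $\phi\le2p-\theta_r^i$. The event in (8) therefore implies $0<\theta_r^i\le2p+t$, which is an event determined by $U_{r+1},\dots,U_{\bar r}$. If $p=0$, this proves (8).

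If $p>0$, condition on $U_{r+1},\dots,U_{\bar r}$. By Lemma 7(a), $\phi$ is then a minimum of affine functions of $U_r$ with slopes at least $p$. So $|\phi|\le t$ has conditional probability at most $2t/p$. The probability in (8) is thus at most
$$K_r(2p+t)\min\{1,2t/p\}\le5K_rt .$$

Finally, $0<\theta_{r-1}^i\le t$ implies either $0<\theta_r^i\le t/\kappa$, or both $\theta_r^i>0$ and $0<q_r^i\le t/\kappa$. By (7) and (8), its probability is at most $6K_rt/\kappa=K_{r-1}t$. This is (7) for $r-1$. ∎

With probability 1, every part $u$ is claimed. Indeed, if $\theta_0^{i_1}(u)>0$, then $u$ claims itself, because $h_u^{i_1}(u)=0$. Otherwise $\theta_r^{i_1}(u)>0=\theta_{r-1}^{i_1}(u)$ for some $r$, so $q_r^{i_1}(u)\le0$. By Lemma 10 with $t=0$, this inequality is strict almost surely.

Fix an ordering of $V$. Give $u$ the *label* $(i,c)$, where $i$ is the first stage at which $u$ is claimed and $c$ is its first claimant at that stage. Define the LRU of $u$ to be the cell of $\mathcal G_c^i$ that contains $u$. By Lemma 9, all parts of this cell have the same label, and hence the same LRU. These LRUs therefore form a design $S$.

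### 4.4 Expected cost of the design

*Proof of the upper bound in Theorem 2.* Suppose that $u$ has label $(i,c)$, and let $r=\operatorname{rk}(c)$. No claims occur at stage $i_0$, so $i>i_0$. We have $\theta_r^i(u)>0$ and $m_{r,c}^i(u)<0\le m_{r,c}^{i-1}(u)$. By (5),
$$|m_{r,c}^i(u)|\le2\bigl(h_c^{i-1}(u)-h_c^i(u)\bigr).$$
Lemmas 10 and 7(e) now give
$$\Pr[u\text{ has label }(i,c)]\le10K\sum_{j=i-\tau}^{i-1}2^{j-i+1}\mu_{cj}\sum_{Q\in\mathcal R_{cj}}\mathbf 1[u\in Q]. \tag{9}$$

Fix a label $(i,c)$ that occurs with positive probability. The possible LRUs with this label are cells of the deterministic family $\mathcal G_c^i$. They are pairwise disjoint. By Lemma 9, they lie in $W(c)$ and have replacement cost at most $2M\tau L2^i$.

Every set $Q$ in (9) belongs to $\mathcal G_c^i$, so each of these cells lies inside $Q$ or is disjoint from it. By superadditivity, the cells inside $Q$ have total failure rate at most $\lambda(Q\cap W(c))$.

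Apply (9) to one part of each cell. The expected total cost of the LRUs with label $(i,c)$ is then at most
$$40KM\tau L\sum_{j=i-\tau}^{i-1}2^j\mu_{cj}\sum_{Q\in\mathcal R_{cj}}\lambda(Q\cap W(c)).$$
By (3), and since $2^j<2g(Q)$ for $Q$ of class $j$, this is at most
$$320KM\tau L^2\sum_{j=i-\tau}^{i-1}\ \sum_{Q\in\mathcal B_{cj}}x_Q\,g(Q)\,\lambda(Q\cap W(c)).$$

Each class $j$ occurs for at most $\tau$ stages. Summing over all labels and using Lemma 5(c), we obtain
$$\mathbb E[\pi(S)]\le320KM\tau^2L^2\sum_{Q\in\mathcal B}x_Q\,g(Q)\sum_{c\in V}\lambda(Q\cap W(c))\le320\,kKM^2\tau^2L^2\cdot\mathrm{LP}.$$

Our choice of $k$ gives $K\le2^{5.2\sqrt{\log n}}$ and $n^{2/k}\le2^{4\sqrt{\log n}}$. All other factors are bounded by a polynomial in $\log n$. Hence $\mathrm{OPT}\le C\,2^{10\sqrt{\log n}}\,\mathrm{LP}$ for an absolute constant $C$. ∎

**Remark 2.** This proof uses only Lemma 1 and the positivity of $g$ on nonempty sets. The upper bound therefore also holds for $g(Q)=F(B(Q))+\ell(Q)$, where $F$ is any nonnegative, monotone and subadditive function on sets of connections. This covers, for example, set-up costs that are shared by all connections that need the same tool.

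## 5. Conclusions

We studied how far the integrality theorem of Driessen et al. (2023) extends to general disassembly sequences. Exactness is guaranteed for span 1 and fails for span 2. The worst-case gap grows linearly with the span, and it is $2^{\Theta(\sqrt{\log n})}$ in terms of the number of parts. Even prerequisites that lie across a 4-cycle rule out a polylogarithmic guarantee relative to LPM.

Our bounds place the constant in the exponent between $\sqrt2$ and 10, and we do not determine it. The rounding procedure also starts from a solution to LPM. We make no claim about the time needed to find that solution for general precedence graphs.

## Appendix A. Lemmas used in the proof of Theorem 2

*Proof of Lemma 5.* Part (a) is the sampling argument of Thorup and Zwick (2005). Let $M_0=\lceil3n^{1/k}\ln n\rceil$. For $r\le k-2$, form $V_{r+1}$ by keeping each element of $V_r$ independently with probability $n^{-1/k}$.

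If $\mathcal N(u)$ has more than $M_0$ elements of rank $r\le k-2$, then none of the $M_0$ elements of $V_r$ nearest to $u$ was kept. This has probability at most $n^{-3}$. The union over all $u$ and $r$ has probability at most $1/2$. Moreover, $\mathbb E|V_{k-1}|=n^{1/k}$, so Markov's inequality gives $\Pr[|V_{k-1}|>M_0]<1/2$. Some outcome avoids both events, and it satisfies (a).

For (b), let $u\in W(c)\cap W(c')$ and $r'=\operatorname{rk}(c')$. The claim is immediate if $V_{r'+1}=\emptyset$. Otherwise both $d(u,c)$ and $d(u,c')$ are below $\Delta_{r'}(u)/3$. Hence
$$d(c,c')<\tfrac23\Delta_{r'}(u)<\Delta_{r'}(c).$$

For (c), fix a rank. By (a) and (b), each nonempty set $W(c)$ of that rank meets at most $M$ such sets, including itself. Greedy colouring splits these sets into at most $M$ families of pairwise disjoint sets. By superadditivity, each family contributes at most $\lambda(Q)$ to the sum. There are at most $k$ ranks. ∎

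*Proof of Lemma 6.* Fix $(c,j)$. Draw all list entries independently from $\mathcal B_{cj}$, with probabilities $x_Q/\mu_{cj}$. We want every test $t$ to satisfy, for every $u$,
$$b_{cj}(u)>2^{-t}\ \Rightarrow\ u\text{ fails},\qquad b_{cj}(u)\le2^{-t}/4\ \Rightarrow\ u\text{ passes}. \tag{10}$$
For $t\ge\tau$ this holds by definition.

For $t<\tau$, the number of entries that miss $u$ is binomial with mean $2^tLb_{cj}(u)$. This mean exceeds $L$ in the first case and is at most $L/4$ in the second. By Chernoff's bounds, the test errs with probability at most $e^{-L/8}$ and $e^{-L/12}$, respectively. So (10) is violated for some $u$ and $t$ with probability at most $n\tau e^{-L/12}\le1/4$.

The list $\mathcal R_{cj}$ has $2L$ entries, so the expected left side of (3) is half its right side. By Markov's inequality, (3) fails with probability at most $1/2$. Some choice of lists therefore satisfies both (3) and (10).

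Suppose that $u$ passes exactly $t$ tests before its first failure. Then (10) gives $2^{-t}/8<b_{cj}(u)\le2^{-t}$, where the upper bound is trivial for $t=0$. If $u$ never fails, then $b_{cj}(u)=0$. This proves (2). ∎
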